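# Generalized Interlinked Cycle Cover Can Lose a Logarithmic Factor in Savings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The savings of a unicast index code is the number of transmissions it avoids, compared with sending all $N$ messages uncoded. We show that the generalized interlinked cycle cover (GICC) scheme of Thapa, Ong and Johnson can miss all but an $O(1/\log N)$ fraction of the available savings. We construct digraphs, with all in-degrees and out-degrees equal to three, on which a scalar XOR code saves $N/10$ transmissions while the GICC scheme saves $O(N/\log N)$, even with time-sharing. For the time-shared scheme, this ratio is the largest possible up to a factor $O(\log\log N)$. The better code works over every abelian group, so the loss is not caused by the choice of field. On a second family of digraphs, a binary scalar code saves $N/120$, while every linear code over the reals, of any block length, saves $O(N/\log N)$.

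**Index Terms.** Index coding, interlinked cycles, savings, girth, linear codes.

## I. Introduction

In index coding [1], a sender broadcasts to receivers that already hold some of the messages. When each message has one requester, a digraph describes the instance. Thapa, Ong and Johnson [2], [3] introduced a structure in such digraphs, the generalized interlinked cycle (GIC), which includes cycles and cliques. A GIC with $K$ inner vertices saves $K-1$ transmissions, and the GICC scheme adds up the savings of disjoint GICs. They proved the scheme optimal on a class of digraphs, and gave examples where it beats several earlier schemes. Later work treats GICs that have cycles among their non-inner vertices [4], [5].

We ask how much of the optimal savings the scheme can miss. Savings is the objective of complementary index coding [6], and it is the measure in which the main result of [2] is stated.

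Known separations do not answer this question. Most of them concern the code length. Shanmugam, Dimakis and Langberg [7] showed that the earlier graph-based schemes stay within a constant factor of the fractional clique cover. Lubetzky and Stav [8] showed that scalar linear codes over a given field can be polynomially longer than optimal, and Blasiak, Kleinberg and Lubetzky [9] proved such gaps for vector linear codes. A gap in length need not give a gap in savings: on an undirected graph, a maximal matching already obtains half of the optimal savings.

Gadouleau and Riis [10] constructed digraphs with large savings and no short directed cycle. These defeat cycle cover. The argument does not carry over to GICs, whose many cycles may share the same non-inner vertices. We know of no earlier example in which the ratio of the optimal savings to the GICC savings is unbounded.

### A. Our Contributions

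1. We construct digraphs of in-degree and out-degree three with optimal savings at least $N/10$, in which every $K$-GIC has $\Omega((K-1)\log N)$ vertices (Theorem 1).
2. We deduce that the worst-case ratio of the optimal savings to the time-shared GICC savings lies between $\Omega(\log N)$ and $O(\log N\log\log N)$ (Corollary 1). The upper bound is Seymour's bound for cycles [11]. So interlinking improves the worst-case guarantee of time-shared cycle cover by at most a factor $O(\log\log N)$.
3. We show that no scheme realizable by real linear maps avoids a logarithmic loss, however finely it splits the messages (Theorem 2). There are even digraphs on which a binary code has length $o(N)$ and all such schemes have length $(1-o(1))N$ (Corollary 2).

The five-vertex digraph behind Theorem 1 also refutes the conjecture of [3] that the scheme is never worse than partial clique cover.

Several ingredients are borrowed. Placing small codes on a graph of large girth goes back to Tanner [12], and was used to amplify network coding gaps in [13]. The hypothesis of our Lemma 3 is a form of Friedman's condition that a sheaf on a graph has zero maximum excess [14]. The proof of that lemma uses the recursion of Gaussian belief propagation [15] and an average over radii in the spirit of [16]. Its conclusion, a bound inversely proportional to the girth and uniform in all dimensions and coefficients, is what we need to control every GIC at once.

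## II. Definitions

A digraph $D$ has $N$ vertices and no loops. Receiver $i$ requests $x_i$, and knows $x_j$ exactly when $i\to j$ is an arc. We write $\beta(D)$ for the optimal broadcast rate over all codes and message lengths, and $S(D)=N-\beta(D)$ for the optimal savings.

**Definition 1 (GIC [2]).** Fix a set $V_{\rm I}$ of $K\ge2$ *inner* vertices. For each $i\in V_{\rm I}$, choose a directed tree with root $i$ and leaf set $V_{\rm I}\setminus\{i\}$. The union $H$ of these trees is a *$K$-GIC* if the following hold in $H$:

1. No cycle contains exactly one inner vertex.
2. For distinct $i,j\in V_{\rm I}$, exactly one path from $i$ to $j$ has no internal inner vertex. It is called the *P-path* from $i$ to $j$.

A cycle of non-inner vertices is an *outer cycle*. The corrected version of [3] forbids outer cycles (see [4]). We allow them, so our bounds hold under either definition.

**Definition 2 (GICC savings).** $S_{\sf GICC}(D)$ is the maximum of $\sum_H(K_H-1)$ over families of vertex-disjoint GICs in $D$, where $K_H$ is the number of inner vertices of $H$. The time-shared savings $S^*_{\sf GICC}(D)$ is the maximum of $\sum_H y_H(K_H-1)$ over weights $y_H\ge0$ with $\sum_{H\ni i}y_H\le1$ for every vertex $i$. Clearly $S_{\sf GICC}\le S^*_{\sf GICC}$.

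**Definition 3 (Decoding matrix).** Give each vertex $i$ a size $t(i)\ge0$. A *decoding matrix* is a real block matrix $W$ whose block $W_{ij}$ is $t(i)\times t(j)$ and is zero unless $i\to j$ is an arc. The *real linear savings* is
$$S_{\mathbb R}(D)=\sup \frac{\dim\ker(I-W)}{t},$$
over all $t\ge1$ and all decoding matrices with every size equal to $t$.

This is the supremum of the savings of linear index codes with messages in $\mathbb R^t$. Indeed, suppose that a code sends $Lx\in\mathbb R^p$ and receiver $i$ decodes by $x_i=A_iLx+\sum_jW_{ij}x_j$. Then $\ker L\subseteq\ker(I-W)$, so $Nt-p\le\dim\ker(I-W)$. Conversely, a basis of the rows of $I-W$ is a valid encoder.

## III. The Turn Digraph and Code Construction

### A. Description of a turn digraph

Let $\Gamma$ be a simple undirected graph with edge set $E$. We call its vertices *nodes*, and write $u\sim v$ for adjacency. At each node $u$, place a digraph $G_u$ whose vertices are the neighbors of $u$.

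The *turn digraph* $D$ has one vertex $uv$ for each ordered pair of adjacent nodes, so $N=2|E|$. Its arcs are
$$vu\to uw\qquad\text{for every node $u$ and every arc $v\to w$ of }G_u .$$
Thus $G_u$ lists the turns that a walk may take at $u$.

We use the theorem of Erdős and Sachs [17] in the following form. For $d\ge3$ and $\rho\ge2$, there is a $d$-regular graph with girth at least $2\rho$ and at most $d^{2\rho}$ nodes.

### B. Code construction for a turn digraph

**Proposition 1.** *If each $G_u$ has a scalar linear index code of length $r_u$ over a common alphabet, then $D$ has one of length $|E|+\sum_u r_u$.*

*Proof.* For each edge $\{u,v\}$, send $x_{uv}+x_{vu}$. For each node $u$, apply the code of $G_u$ to the messages $(x_{uw})_{w\sim u}$. Among these messages, receiver $vu$ has exactly the side information of vertex $v$ of $G_u$. It therefore decodes $x_{uv}$, and then obtains $x_{vu}$ by subtraction. ∎

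### C. A bound on decoding matrices

Let $W$ be a decoding matrix of $D$, and let $u$ be a node. For each $v\sim u$, choose an integer $m_v\ge0$, a surjective linear map $\alpha_v:\mathbb R^{t(vu)}\to\mathbb R^{m_v}$, and an injective linear map $\kappa_v:\mathbb R^{m_v}\to\mathbb R^{t(uv)}$. The block matrix $T$ with
$$T_{vv}=I_{m_v},\qquad T_{vw}=-\alpha_vW_{vu,uw}\kappa_w\quad(v\ne w)\tag{1}$$
is a *compression of $W$ at $u$*. It has order $|T|=\sum_v m_v$. An off-diagonal block $T_{vw}$ is zero unless $v\to w$ is an arc of $G_u$.

**Proposition 2.** *Let $\Gamma$ have girth at least $2\rho$, where $\rho$ is a positive integer. Let numbers $\theta_u$ satisfy $\theta_u+\theta_v\ge1$ whenever $u\sim v$. Suppose that, for every node $u$, every compression $T$ of $W$ at $u$ has $\operatorname{rank}T\ge\theta_u|T|$. Then*
$$\dim\ker(I-W)\le\frac1\rho\sum_{i\in V(D)}t(i).$$

*Proof.* See Appendix A. ∎

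## IV. Results

### A. Every GIC has a one-signed decoding matrix

Call a decoding matrix with sizes at most one *one-signed* if each row has all its entries in $\{0,1\}$ or all its entries in $\{0,-1\}$.

**Lemma 1.** *Every $K$-GIC $H$ has a one-signed decoding matrix $W$, with all sizes one, such that $\dim\ker(I-W)\ge K-1$.*

*Proof.* For an inner vertex $j$, put $R(j)=\{j\}$. For a non-inner vertex $v$, let $R(v)$ be the set of inner vertices reachable from $v$ in $H$ by a path whose other vertices are non-inner. Given $z\in\mathbb R^{V_{\rm I}}$ with coordinate sum zero, put $x_v=\sum_{j\in R(v)}z_j$. These vectors $x$ form a space of dimension $K-1$. For each vertex we give a relation that all of them satisfy.

*(Case 1) The vertex $i$ is inner.* By Conditions 1 and 2, the sets $R(u)$ with $u\in N_H^+(i)$ partition $V_{\rm I}\setminus\{i\}$. Hence $x_i=-\sum_{u\in N_H^+(i)}x_u$.

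*(Case 2) The vertex $v$ is non-inner and lies on no outer cycle.* The sets $R(u)$ with $u\in N_H^+(v)$ have union $R(v)$. Suppose that $j\in R(u)\cap R(u')$ for distinct out-neighbors $u,u'$. Take the path from a root $i$ to $v$ in one of the trees, and continue it to $j$ through $u$ or through $u'$. Neither continuation repeats a non-inner vertex, because $v$ lies on no outer cycle. This violates Condition 1 if $j=i$, and Condition 2 otherwise. So the sets are disjoint, and $x_v=\sum_{u\in N_H^+(v)}x_u$.

*(Case 3) The vertex $v$ lies on an outer cycle.* Let $u$ be its successor on that cycle. Then $R(v)=R(u)$, so $x_v=x_u$.

These relations are the rows of $W$. ∎

The linear program in Definition 2 has a rational optimum. Clearing denominators and taking a direct sum of the matrices from Lemma 1 gives
$$S^*_{\sf GICC}(D)\le S_{\mathbb R}(D).\tag{2}$$

### B. The GICC scheme can lose a logarithmic factor

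Let $G_5$ be the digraph on $\mathbb Z_5$ in which receiver $i$ knows every message except $x_i$ and $x_{i+1}$. Over any abelian group, it has the index code
$$x_0+x_2+x_4,\qquad x_1+x_3+x_4.\tag{3}$$
Receivers 0 and 2 use the first symbol, receivers 1 and 4 use the second, and receiver 3 uses their difference. Receiver 3 combines its side information with mixed signs. The next lemma shows that one-signed relations cannot reach rank two.

**Lemma 2.** *Let $J\subseteq\mathbb Z_5$. Let $M$ be a real $J\times J$ matrix with nonzero diagonal entries, off-diagonal entries in $\{0,1\}$, and $M_{i,i+1}=0$ whenever $i,i+1\in J$. Then $\operatorname{rank}M\ge|J|/2$.*

*Proof.* This is clear for $|J|\le2$. If $|J|\ge3$, then $J$ contains a pair $i,i+1$. The principal submatrix on this pair is triangular and invertible, which settles $|J|\in\{3,4\}$.

Suppose that $J=\mathbb Z_5$ and $\operatorname{rank}M=2$. Let $c_j$ be column $j$, and put $\lambda_j=M_{jj}$. On the two-dimensional column space, the $i$th coordinate is a linear functional that is nonzero on $c_i$ and zero on $c_{i+1}$. Hence consecutive columns are not parallel, and $M_{ij}=0$ exactly when $c_j$ is parallel to $c_{i+1}$.

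Put $\varepsilon_j=0$ if $c_{j-1}$ and $c_{j+1}$ are parallel, and $\varepsilon_j=1$ otherwise. Then
$$M_{i,i+2}=1,\qquad M_{i,i+3}=\varepsilon_{i+2},\qquad M_{i,i+4}=\varepsilon_i .$$
The minor on rows $i,i+1,i+2$ and columns $i+2,i+3,i+4$ vanishes:
$$0=\det\begin{pmatrix}1&\varepsilon_{i+2}&\varepsilon_i\\0&1&\varepsilon_{i+3}\\ \lambda_{i+2}&0&1\end{pmatrix}
=1+\lambda_{i+2}(\varepsilon_{i+2}\varepsilon_{i+3}-\varepsilon_i).\tag{4}$$
Thus $\varepsilon_i\ne\varepsilon_{i+2}\varepsilon_{i+3}$ for every $i$.

In particular, some $\varepsilon_i$ is zero, and then $\varepsilon_{i+3}=1$. The relation at $i+1$ now gives $\varepsilon_{i+1}\ne\varepsilon_{i-1}$, so two consecutive values are zero. After a rotation, $\varepsilon_0=\varepsilon_1=0$. This forces $\varepsilon_2=\varepsilon_3=\varepsilon_4=1$.

Equation (4) with $i=0$ gives $\lambda_2=-1$. On the other hand, $c_0$ and $c_2$ are parallel because $\varepsilon_1=0$, and they are equal because $M_{30}=M_{32}=1$. Hence $\lambda_2=M_{20}=\varepsilon_4=1$, a contradiction. ∎

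**Theorem 1.** *Let $\Gamma$ be a 5-regular graph of girth at least $2\rho$, where $\rho\ge2$ is an integer. Let $D$ be a turn digraph on $\Gamma$ with every $G_u$ a copy of $G_5$. Then all in-degrees and out-degrees in $D$ equal three, and:*

1. *$D$ has a scalar linear index code of length $9N/10$ over every abelian group.*
2. *Every $K$-GIC in $D$ has at least $\rho(K-1)$ vertices.*
3. *$S_{\sf GICC}(D)\le S^*_{\sf GICC}(D)\le N/\rho$.*

*For every $\rho\ge2$, one can choose $\Gamma$ with $N\le5^{2\rho+1}$. The bound in part 3 is then $O(N/\log N)$.*

*Proof.* The degrees in $D$ are those in $G_5$. If $\Gamma$ has $n$ nodes, then $N=5n$ and $|E|=5n/2$. Proposition 1 and (3) give length $5n/2+2n=9N/10$.

Let $H$ be a $K$-GIC in $D$. Give size one to its vertices and size zero to all others, and take $W$ from Lemma 1. Consider a compression $T$ at a node $u$. Each $m_v$ is 0 or 1. On $J=\{v:m_v=1\}$, the maps $\alpha_v$ and $\kappa_v$ are nonzero scalars.

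Choose $s_v\in\{1,-1\}$ so that row $vu$ of $W$ has its entries in $\{0,s_v\}$. Divide row $v$ of $T$ by $-s_v\alpha_v$, and column $w$ by $\kappa_w$. By (1), the resulting matrix satisfies the hypotheses of Lemma 2. Hence $\operatorname{rank}T\ge|T|/2$.

Proposition 2, with every $\theta_u=1/2$, now gives
$$K-1\le\dim\ker(I-W)\le|V(H)|/\rho .$$
This is part 2. For any feasible weights, it follows that
$$\sum_Hy_H(K_H-1)\le\frac1\rho\sum_Hy_H|V(H)|\le \frac N\rho ,$$
which is part 3. The Erdős–Sachs theorem supplies $\Gamma$ with $n\le5^{2\rho}$. ∎

### C. The loss is nearly the largest possible under time-sharing

**Corollary 1.** *Let $\gamma(N)$ be the maximum of $S(D)/S^*_{\sf GICC}(D)$ over $N$-vertex digraphs that contain a cycle. For all sufficiently large $N$,*
$$\frac{\log_5N-3}{20}\le\gamma(N)\le O(\log N\log\log N).$$

*Proof.* Take the largest $\rho$ with $5^{2\rho+1}\le N$, and pad the digraph of Theorem 1 with isolated vertices. Its ratio is at least $\rho/10$, which gives the lower bound.

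For the upper bound, let $\tau$ be the fewest vertices that meet every cycle. Let $\nu^*$ be the maximum total weight of a fractional packing of cycles, with capacity one at each vertex. The acyclic subgraph bound [18] gives $S(D)\le\tau$. Seymour [11] proved that $\tau=O(k\log k\log\log k)$ for $k=\max(\nu^*,16)$. Here $1\le\nu^*\le N$. Finally, every cycle is a 2-GIC, so $\nu^*\le S^*_{\sf GICC}(D)$. ∎

### D. Every real linear scheme can lose a logarithmic factor

The digraphs of Theorem 1 leave room for a better scheme that still works over every field. We now show that any such scheme, provided it works over the reals, has a logarithmic loss elsewhere.

**Theorem 2.** *For every integer $\rho\ge2$, there is a digraph $D$ with $N\le240\cdot120^{2\rho}$ vertices and maximum out-degree 63 that has a binary scalar linear code saving $N/120$, while*
$$S_{\mathbb R}(D)\le N/\rho=O(N/\log N).$$

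*Proof.* Take a 120-regular graph of girth at least $2\rho$ with $n\le120^{2\rho}$ nodes. Form its bipartite double cover, and split each right node into 12 nodes of degree 10. Neither step decreases the girth. The resulting graph $\Gamma$ has $|E|=120n$, so $N=240n$.

At each right node, place a directed 10-cycle. At each left node, place the digraph on the 120 three-element subsets of $\{1,\dots,10\}$, with $A\to B$ exactly when $|A\cap B|=1$. Its out-degree is $3\binom72=63$. We will read intersection sizes once modulo 2 and once over the reals, an idea taken from [8], [19].

The 10-cycle has a binary code of length 9. The left digraph has one of length 10: for each $p\in\{1,\dots,10\}$, send $\bigoplus_{B\ni p}x_B$. Receiver $A$ adds the three symbols with $p\in A$, and obtains
$$x_A\oplus\bigoplus_{B:\,|A\cap B|=1}x_B .$$
By Proposition 1, the savings on $D$ is
$$|E|\left(1-\frac{10}{120}-\frac9{10}\right)=\frac{|E|}{60}=\frac N{120}.$$

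Now let $W$ be any decoding matrix with all sizes $t$, and let $T$ be a compression of it.

*(Case 1) $T$ is at a right node.* Delete the block row and block column with the smallest $m_v$. After reordering, what remains is block triangular with identity diagonal blocks. Hence $\operatorname{rank}T\ge\frac9{10}|T|$.

*(Case 2) $T$ is at a left node.* Let $X_p$ and $Y_p$ be the diagonal matrices that multiply block $A$ by $\mathbf 1[p\in A]$ and by $\mathbf 1[p\in A]-\frac13$, respectively. Block $(A,B)$ of $\sum_pX_pTY_p$ equals $(|A\cap B|-1)T_{AB}$. Therefore
$$\sum_{p=1}^{10}X_pTY_p=2I,$$
and so $\operatorname{rank}T\ge\frac1{10}|T|$.

Proposition 2 applies with $\theta_u=9/10$ on the right and $\theta_u=1/10$ on the left. It gives $\dim\ker(I-W)\le Nt/\rho$. ∎

**Corollary 2.** *There is a sequence of digraphs with $N\to\infty$ on which a binary scalar linear code has length $o(N)$, while $S^*_{\sf GICC}\le S_{\mathbb R}=o(N)$.*

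*Proof.* In the strong product $D_1\boxtimes D_2$, an arc joins two distinct pairs when each coordinate either stays fixed or follows an arc. Write $\Lambda(D)=|V(D)|-S_{\mathbb R}(D)$, which is at least one. We first show that
$$\Lambda(D_1\boxtimes D_2)\ge\Lambda(D_1)\Lambda(D_2),\tag{5}$$
as Bukh and Cox [20] did for undirected graphs.

Let $W$ be a decoding matrix of the product with sizes $t$, and group the blocks of $I-W$ by their $D_1$-coordinate. Each diagonal group has rank at least $t'=\lceil t\Lambda(D_2)\rceil$, so it contains an invertible $t'\times t'$ submatrix. Keep only the rows and columns of these submatrices, and multiply each block row by the inverse of its diagonal block. The result is $I-W'$ for a decoding matrix $W'$ of $D_1$ with sizes $t'$. Hence $\operatorname{rank}(I-W)\ge t'\Lambda(D_1)$, which proves (5).

Take the $k$th strong power of the digraph in Theorem 2, and let $N$ be its number of vertices. By (5), its real linear savings is at most $N-(1-1/\rho)^kN\le kN/\rho$.

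The optimal binary scalar linear length is the least rank of a binary matrix with unit diagonal and zeros at all other non-arcs [18]. Kronecker powers of such a matrix give length at most $(119/120)^kN$. Choose $k=\lceil\sqrt\rho\,\rceil$, let $\rho\to\infty$, and use (2). ∎

## V. Comparison with Existing Techniques

### A. The GICC scheme can be worse than partial clique cover

It is conjectured in [3, Sec. VII] that the scheme, there called ICC, is never longer than partial clique cover. The digraph $G_5$ is a counterexample. Each receiver misses one message besides its own, so partial clique cover has length 2.

Suppose that disjoint GICs in $G_5$ save $s$ transmissions. The direct sum of their matrices from Lemma 1, padded with zeros, is a one-signed $W$ with $\operatorname{rank}(I-W)\le5-s$. After changing the signs of some rows, $I-W$ satisfies the hypotheses of Lemma 2. Hence $s\le2$, and the GICC length is at least 3.

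### B. Message splitting and MDS codes do not remove the loss

One may split each message into $t$ parts and look for GICs in the digraph of parts. Lemma 1 then gives a decoding matrix with sizes $t$, so the savings per message length is at most $S_{\mathbb R}$.

The partial clique and local chromatic number schemes (see [7]) need only a matrix in which any $r$ columns are independent, where $r$ is the number of rows. A real Vandermonde matrix has this property. Time-sharing corresponds to a direct sum. Hence Theorem 2 and Corollary 2 apply to all these schemes, and to any time-sharing among them.

## VI. Conclusion

The savings of the GICC scheme can be improved by a factor $\Omega(\log N)$, already on digraphs of out-degree three and by a code that works over every abelian group. On other digraphs, binary codes gain a factor of the same order over every real linear scheme. For the time-shared GICC scheme, a factor $\log\log N$ separates our lower bound from the upper bound. We prove no upper bound on the loss without time-sharing, which may be larger.

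## References

[1] Y. Birk and T. Kol, "Informed-source coding-on-demand (ISCOD) over broadcast channels," *Proc. IEEE INFOCOM*, 1998.

[2] C. Thapa, L. Ong, and S. J. Johnson, "Generalized interlinked cycle cover for index coding," arXiv:1504.04806, 2015.

[3] C. Thapa, L. Ong, and S. J. Johnson, "Interlinked cycles for index coding: Generalizing cycles and cliques," *IEEE Trans. Inf. Theory*, 2017. Section numbers refer to arXiv:1603.00092.

[4] K. V. Bharadwaj and B. S. Rajan, "Index codes for interlinked cycle structures with outer cycles," arXiv:1804.06703, 2018.

[5] S. Sasi and B. S. Rajan, "On optimal index codes for interlinked cycle structures with outer cycles," arXiv:1804.09120, 2018.

[6] M. A. R. Chaudhry, Z. Asad, A. Sprintson, and M. Langberg, "On the complementary index coding problem," *Proc. IEEE ISIT*, 2011.

[7] K. Shanmugam, A. G. Dimakis, and M. Langberg, "Graph theory versus minimum rank for index coding," arXiv:1402.3898, 2014.

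[8] E. Lubetzky and U. Stav, "Non-linear index coding outperforming the linear optimum," arXiv:0806.1919, 2008.

[9] A. Blasiak, R. Kleinberg, and E. Lubetzky, "Lexicographic products and the power of non-linear network coding," arXiv:1108.2489, 2011.

[10] M. Gadouleau and S. Riis, "Graph-theoretical constructions for graph entropy and network coding based communications," arXiv:1010.2619, 2010.

[11] P. D. Seymour, "Packing directed circuits fractionally," *Combinatorica*, vol. 15, 1995.

[12] R. M. Tanner, "A recursive approach to low complexity codes," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[13] M. Braverman, S. Garg, and A. Schvartzman, "Network coding in undirected graphs is either very helpful or not helpful at all," arXiv:1608.06545, 2016.

[14] J. Friedman, "Sheaves on graphs, their homological invariants, and a proof of the Hanna Neumann conjecture," arXiv:1105.0129, 2011.

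[15] Y. Weiss and W. T. Freeman, "Correctness of belief propagation in Gaussian graphical models of arbitrary topology," *Neural Computation*, vol. 13, 2001.

[16] S. Brooks and E. Lindenstrauss, "Non-localization of eigenfunctions on large regular graphs," *Israel J. Math.*, vol. 193, 2013.

[17] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg*, vol. 12, 1963.

[18] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[19] R. Peeters, "Orthogonal representations over finite fields and the chromatic number of graphs," *Combinatorica*, vol. 16, 1996.

[20] B. Bukh and C. Cox, "On a fractional version of Haemers' bound," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

## Appendix A. Proof of Proposition 2

Attach a finite-dimensional Euclidean space $F_u$ to each node of $\Gamma$, and one, $F_e$, to each edge. For each edge $e=\{u,v\}$, fix linear maps $\pi_{uv}:F_u\to F_e$ and $\pi_{vu}:F_v\to F_e$. Put $F=\bigoplus_uF_u$.

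A *section* is a vector $x\in F$ with $\pi_{uv}x_u=\pi_{vu}x_v$ on every edge. A family of subspaces $U_u\subseteq F_u$ is *matched* if $\pi_{uv}U_u=\pi_{vu}U_v$ on every edge $e=\{u,v\}$. We denote this common image by $U_e$.

**Lemma 3.** *Let $\Gamma$ have girth at least $2\rho$. Suppose that every matched family satisfies*
$$\sum_u\dim U_u\le\sum_e\dim U_e.\tag{6}$$
*Then the space $C$ of sections has $\dim C\le(\dim F)/\rho$.*

*Proof.* There are four steps. The first three choose coordinates in which a section can be recovered from its values at distance $r$, with coefficients of bounded squared norm. The last averages over $r$.

*Step 1: A fixed point.* Fix $\delta>0$. We seek a positive definite operator $Q_{uv}$ on $F_{\{u,v\}}$, for each ordered pair $u\sim v$, such that
$$Q_{uv}=\big(\delta I+\pi_{uv}P_{uv}^{-1}\pi_{uv}^{\top}\big)^{-1},\qquad
P_{uv}=I+\sum_{w\sim u,\ w\ne v}\pi_{uw}^{\top}Q_{wu}\pi_{uw}.\tag{7}$$
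In the semidefinite order, the expression for $Q_{uv}$ is increasing in the $Q_{wu}$ and is at most $\delta^{-1}I$. Iteration from $Q=0$ therefore converges to a solution. The expression also increases as $\delta$ decreases, so by induction on the iterates this solution does too. Put
$$P_u=I+\sum_{w\sim u}\pi_{uw}^{\top}Q_{wu}\pi_{uw},\qquad P=\bigoplus_uP_u .$$

*Step 2: $\|P^{-1}\|\to0$ as $\delta\downarrow0$.* Let $q_{uv}$, $p_{uv}$ and $p_u$ be the increasing limits of the quadratic forms of $Q_{uv}$, $P_{uv}$ and $P_u$. Each takes values in $[0,\infty]$, is finite on a subspace, and is a quadratic form there.

Completing the square in (7) gives
$$y^{\top}Q_{uv}y=\min_x\big(x^{\top}P_{uv}x+\delta^{-1}|\pi_{uv}x-y|^2\big).\tag{8}$$
We claim that, with $\min\emptyset=\infty$,
$$q_{uv}(y)=\min\{p_{uv}(x):\pi_{uv}x=y\}.\tag{9}$$
The inequality $\le$ follows at once from (8). For the converse, suppose that $q_{uv}(y)<\infty$. The minimizers in (8) are bounded, since $P_{uv}\succeq I$. A subsequence converges as $\delta\downarrow0$ to some $x$, and the penalty term forces $\pi_{uv}x=y$. For each fixed $\delta_0$, monotonicity gives $x^{\top}P_{uv}(\delta_0)x\le q_{uv}(y)$. Letting $\delta_0\downarrow0$ proves (9).

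For $e=\{u,v\}$, put $p_e=q_{uv}+q_{vu}$. Since $p_u(x)=p_{uv}(x)+q_{vu}(\pi_{uv}x)$, equation (9) gives
$$p_e(y)=\min\{p_u(x):\pi_{uv}x=y\},\tag{10}$$
and the same holds with $u$ and $v$ exchanged. Thus the subspaces $U_u=\{p_u<\infty\}$ form a matched family, with $U_e=\{p_e<\infty\}$.

Let $\xi_u$ be the Gaussian vector on $U_u$ with density proportional to $\exp(-p_u/2)$. By (10), both $\pi_{uv}\xi_u$ and $\pi_{vu}\xi_v$ have the law of the Gaussian vector $\xi_e$ on $U_e$ with density proportional to $\exp(-p_e/2)$. We have $\mathbb E\,p_u(\xi_u)=\dim U_u$ and $\mathbb E\,p_e(\xi_e)=\dim U_e$.

Now take expectations in $p_u(x)=|x|^2+\sum_{w\sim u}q_{wu}(\pi_{uw}x)$, and sum over $u$. The two terms belonging to an edge $e$ add up to $\mathbb E\,p_e(\xi_e)$, so
$$\sum_u\dim U_u=\sum_u\mathbb E|\xi_u|^2+\sum_e\dim U_e .$$
By (6), every $U_u$ is zero. Hence $x^{\top}P_ux$ increases to infinity for each $x\ne0$. By compactness of the unit sphere, the least eigenvalue of $P_u$ tends to infinity.

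*Step 3: Propagating a section.* Let $Z$ be the direct sum of one copy of $F_{\{u,v\}}$ for each ordered pair $u\sim v$. Define $J,A:F\to Z$ and $B:Z\to Z$ by the following blocks, all other blocks being zero:
$$
\begin{aligned}
J_{wu,u}&=Q_{wu}^{1/2}\pi_{uw}P_u^{-1/2},\\
A_{uv,u}&=Q_{uv}^{1/2}\pi_{uv}P_{uv}^{-1},\\
B_{uv,wu}&=A_{uv,u}\,\pi_{uw}^{\top}Q_{wu}^{1/2}\qquad(w\sim u,\ w\ne v).
\end{aligned}
$$
The definitions of $P_u$ and $P_{uv}$, together with (7), give
$$J^{\top}J=I-P^{-1},\tag{11}$$
$$A_{uv,u}A_{uv,u}^{\top}+\sum_wB_{uv,wu}B_{uv,wu}^{\top}=I-\delta Q_{uv}\preceq I.\tag{12}$$
In particular, $\|J\|\le1$, and $\|A\|$ and $\|B\|$ are bounded independently of $\delta$.

For a section $x$, put $y=P^{1/2}x$ and $z=Jy$, so that $z_{wu}=Q_{wu}^{1/2}\pi_{uw}x_u$. Then
$$(Ax+Bz)_{uv}=A_{uv,u}P_{uv}x_u=Q_{uv}^{1/2}\pi_{uv}x_u=Q_{uv}^{1/2}\pi_{vu}x_v=z_{uv}.$$
Thus $z-Bz=AP^{-1/2}y$. Put $M_r=J^{\top}B^rJ$. By Step 2 and (11), for $0\le r<\rho$,
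$$|M_ry-y|\le o(1)\,|y|\qquad\text{uniformly over }y\in P^{1/2}C,\tag{13}$$
where $o(1)$ refers to $\delta\downarrow0$ with all other data fixed.

*Step 4: Using the girth.* Expand $J^{\top}B^r$ into products of blocks. The products correspond to non-backtracking walks $v_0,v_1,\dots,v_{r+1}$, and each contributes to row block $v_0$ and column block $v_{r+1}v_r$.

Two distinct non-backtracking walks of lengths below $\rho$ cannot have the same ends, because they would contain a cycle shorter than $2\rho$. So, for $r<\rho$, each block of $J^{\top}B^r$ contains at most one product. Moreover, $M_r$ is supported on pairs of nodes at distance exactly $r$.

By (12), every matrix $X$ satisfies $\sum_w\|XB_{uv,wu}\|_{\rm F}^2\le\|X\|_{\rm F}^2$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm. Summing over the last node of the walk, $r$ times in succession, gives
$$\|M_r\|_{\rm F}^2\le\|J^{\top}B^r\|_{\rm F}^2\le\|J\|_{\rm F}^2\le\dim F .$$
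The matrices $M_0,\dots,M_{\rho-1}$ have disjoint supports. Their average $M$ therefore satisfies $\|M\|_{\rm F}^2\le(\dim F)/\rho$.

Applying (13) to an orthonormal basis of $P^{1/2}C$ gives $\|M\|_{\rm F}^2\ge(1-o(1))\dim C$. Letting $\delta\downarrow0$ completes the proof. ∎

*Proof of Proposition 2.* For each node $u$ and each edge $e=\{u,v\}$, put
$$F_u=\bigoplus_{w\sim u}\mathbb R^{t(uw)},\qquad F_e=\mathbb R^{t(uv)}\oplus\mathbb R^{t(vu)}.$$
Let $\pi_{uv}$ send $(x_{uw})_{w\sim u}$ to the pair whose $uv$-component is $x_{uv}$ and whose $vu$-component is $\sum_wW_{vu,uw}x_{uw}$. The sections are exactly the vectors in $\ker(I-W)$, and $\dim F=\sum_it(i)$. It remains to verify (6).

Take a matched family. Let $X_{uv}$ and $X_{vu}$ be the two coordinate projections of $U_e$, and put
$$m_e=\dim X_{uv}+\dim X_{vu}-\dim U_e .$$
Inside $X_{uv}\oplus X_{vu}$, the subspace $U_e$ is the solution set of $m_e$ independent equations. Write them as $\alpha_{uv}y=\alpha_{vu}y'$, with both sides in $\mathbb R^{m_e}$.

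Since $U_e$ projects onto both summands, $\alpha_{uv}$ and $\alpha_{vu}$ have the same range. Since the equations are independent, this range is all of $\mathbb R^{m_e}$. Choose a right inverse $\kappa_{uv}:\mathbb R^{m_e}\to X_{uv}$ of $\alpha_{uv}$, and extend $\alpha_{uv}$ linearly to $\mathbb R^{t(uv)}$.

The space $U_u$ lies in $\bigoplus_wX_{uw}$. It is annihilated by the map $L_u$ defined there by
$$(L_ux)_v=\alpha_{uv}x_{uv}-\alpha_{vu}\sum_wW_{vu,uw}x_{uw}.$$
The matrix $T_u=L_u\circ\bigoplus_w\kappa_{uw}$ is a compression of $W$ at $u$, with $\alpha_v=\alpha_{vu}$ and $\kappa_w=\kappa_{uw}$ in (1). Hence
$$\dim U_u\le\sum_{w\sim u}\dim X_{uw}-\operatorname{rank}T_u\le\sum_{w\sim u}\dim X_{uw}-\theta_u\sum_{e\ni u}m_e .$$
Summing over $u$ and using $\theta_u+\theta_v\ge1$ on each edge gives
$$\sum_u\dim U_u\le\sum_{e=\{u,v\}}\big(\dim X_{uv}+\dim X_{vu}-m_e\big)=\sum_e\dim U_e .$$
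This is (6), and Lemma 3 gives the stated bound. ∎
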